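# The Approximation Threshold for Ridge Superpositions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine, up to factors $n^\epsilon$, how well an average of $n$ terms $y_i\tanh(x_i\cdot w)$, with $\|x_i\|\le1$ and $y_i=\pm1$, can be maximized in polynomial time in the worst case. Suppose some $w$ of norm at most $r=n^\alpha$, with $\alpha>0$ fixed, attains a fixed value $\tau\in(0,1)$. Independent random draws, whose norm may exceed $r$, come within a factor of order $\sqrt{n\min\{n,r\}}\,\log n$ of that value. Unless NP $\subseteq$ BPP, no polynomial-time method, adaptive annealing included, improves on this by a power of $n$. For sinusoids the threshold is $\sqrt n$.**

## I. INTRODUCTION

Let $x_1,\ldots,x_n$ lie in the unit ball of $\mathbb R^d$, let $f_1,\ldots,f_n$ be bounded smooth functions on the line, and consider the ridge superposition

$$L(w)=\frac1n\sum_{i=1}^n f_i(x_i\cdot w). \tag{1}$$

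The main example is the correlation of labels or residuals $y_i$ with a single unit having activation $\psi$,

$$L(w)=\frac1n\sum_{i=1}^n y_i\psi(x_i\cdot w). \tag{2}$$

Barron and Luo [1] proposed adaptive annealing with the aim of maximizing such functions to within a constant factor. They show that a draw from the density $p_\gamma\propto e^{\gamma L}p_0$ would suffice, where $p_0$ is normal and the gain $\gamma$ is large enough. They leave open whether the structure (1) makes it possible to compute the modifier that steers a Markov chain to $p_\gamma$. We ask what factor any efficient method can achieve.

As in Lemma 1 of [1], the comparison is with a reference point. We are given $r>0$ and $0<\tau\le1$, with the promise that

$$|L(w^*)|\ge\tau\quad\text{for some } w^* \text{ with } \|w^*\|\le r. \tag{3}$$

An algorithm *attains the factor* $C$ if, whenever (3) holds, it returns with probability at least $2/3$ a point $\hat w\in\mathbb R^d$ with $|L(\hat w)|\ge\tau/C$. The norm of $\hat w$ is not constrained. For odd $\psi$ the absolute values are immaterial, since $L(-w)=-L(w)$.

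Let $\tau$ be constant and $r=n^\alpha$ with $\alpha>0$. Assuming NP $\not\subseteq$ BPP, we show that the best factor attainable in polynomial time for (2) is, up to an arbitrarily small power of $n$,

$$C^*=\begin{cases}\sqrt{n\min\{n,r\}} & \text{if } \psi \text{ is smooth, nonconstant and of bounded variation,}\\ \sqrt n & \text{if } \psi=\sin.\end{cases} \tag{4}$$

The first case covers the usual sigmoids and ridgelet profiles. For $\tanh$ and $\sin$ the lower bound holds even when $L(w^*)\ge0.99$. The upper bound is achieved by blind search, which takes the best of polynomially many independent draws from a distribution that does not depend on the data. For $r\le n$ this distribution is a centered normal. In the worst case, then, efficient annealing cannot gain a power of $n$ over repeated sampling from a suitably scaled starting density. For general superpositions (1) we also find the dependence on smoothness and on a polynomially small $\tau$.

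The form of (4) can be read off our hard examples. Their inputs come in small clusters whose contributions nearly cancel unless the unit changes value across the cluster. A hidden $w^*$, which encodes the solution of an NP-hard problem, cuts nearly every cluster correctly. When that problem has no solution, any $w$ cuts at most about $n/r$ clusters, with nearly balanced signs. This leaves a correlation of about $\sqrt{n/r}/n$. The upper bound must show that no other arrangement of the $x_i$, however nearly parallel, produces more cancellation.

The need to maximize (2) arises in greedy fitting [2], [3], and its computational cost is discussed by Bach [4]. Training one sigmoidal unit is NP-hard [5]. For the step activation, Guruswami and Raghavendra [6] and Feldman et al. [7] show that correlation near one is NP-hard to distinguish from an arbitrarily small constant correlation. Lattice assumptions give strong hardness results for learning halfspaces [8] and periodic units [9]. Failure of a constant factor is therefore to be expected, and our concern is the exponent. A comparison with random labels cannot identify it for sigmoids, since random labels already have correlation of order $n^{-1/2}$, which is more than $1/C^*$. Lower bounds specific to tempering, such as [10], [11], concern particular dynamics or paths.

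The closest precedents concern systems of $n$ linear equations. Håstad and Venkatesh [12] found square-root behavior for the advantage over a random assignment modulo 2. Feige and Reichman [13] proved hardness within $n^{1-\epsilon}$ for maximizing the number of satisfied equations over the rationals. Our sinusoidal case and our case $r\ge n$ are analogues of these two results. To our knowledge, the law $\sqrt{nr}$ that joins them, and the optimality of blind search throughout, are new.

Section II states the threshold and its consequence for fitting networks. Section III gives the lower bound, and Sections IV and V give the upper bounds. Throughout, $Z$ denotes a standard normal vector.

## II. THE GREEDY STEP AND FUNCTION FITTING

Call $\psi$ *admissible* if either $\psi=\sin$, or $\psi:\mathbb R\to[-1,1]$ is nonconstant, has finite total variation, has two bounded continuous derivatives, and can be evaluated in polynomial time. Put $\tau_\psi=(\sup\psi-\inf\psi)/2$, which equals 1 for $\tanh$ and $\sin$.

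*Theorem 1:* Fix an admissible $\psi$, an exponent $\alpha>0$ and a level $0<\tau<\tau_\psi$. Let $r=n^\alpha$, and consider (2) with $\|x_i\|\le1$ and $\frac1n\sum|y_i|\le1$.

(a) Blind search attains the factor $O(C^*\log n)$ in time polynomial in the size of the data. The logarithm is not needed if $\alpha\le1$ or $\psi=\sin$.

(b) Unless NP $\subseteq$ BPP, for every $\epsilon>0$ no randomized polynomial-time algorithm attains the factor $C^*n^{-\epsilon}$, even when all $y_i=\pm1$ and $d\le n^\epsilon$.

*Proof:* Part (a) follows from Propositions 6 and 8 below, with $s=2$. Since $\psi$ is Lipschitz, it suffices to compute the draws and the values of $L$ to inverse-polynomial accuracy.

For (b), run the supposed algorithm, with a time limit, on the data of Proposition 3, taking $\epsilon/2$ in place of $\epsilon$ and $\eta=\tau_\psi-\tau$. If the label cover instance has value 1, then $|L(\hat w)|\ge\tau n^\epsilon/C^*$ with probability at least $0.6$. If it has small value, then $|L(\hat w)|\le n^{\epsilon/2}/C^*$ with probability at least $0.9$. Evaluating $L(\hat w)$ and repeating distinguishes the two cases, which is NP-hard. ■

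The same threshold governs the size of the outer weights in a fitted network. For $f(x)=\sum_j\beta_j\psi(x\cdot w_j)$, call $\sum_j|\beta_j|$ the *weight* of $f$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm obtained by averaging over the data.

*Corollary 2:* Let $\psi$ be $\tanh$ or $\sin$, and fix $\alpha>0$, $V\ge1$ and $0<\eta<1$. Given data with $\|x_i\|\le1$ and $|y_i|\le1$, consider the task of finding a network $\hat f$ such that

$$\|y-\hat f\|_n^2\le\|y-f\|_n^2+\eta \tag{5}$$

for every network $f$ of weight at most $V$ whose inner vectors have norm at most $r=n^\alpha$. The inner vectors of $\hat f$ are unrestricted. The task can be done in randomized polynomial time with $\hat f$ of weight $O(C^*\log n)$. Unless NP $\subseteq$ BPP, it cannot be so done with weight $C^*n^{-\epsilon}$ for any $\epsilon>0$.

*Remark 1:* The upper bound uses only randomly drawn units, as in the random feature method [14]. For rectified units on well-spread inputs, Bubeck et al. [15] obtain weight of order $\sqrt n$, up to logarithms. No spread of the inputs is assumed here.

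*Proof:* Let $\tau=\eta/(2V)$, let $C$ be the factor in Theorem 1(a), and put $\delta=\tau/C$. Starting from $\hat f=0$, we maintain $\|R\|_n\le1$ and $\langle R,\hat f\rangle_n\ge0$ for the residual $R=y-\hat f$. If (5) fails for some $f$, convexity gives

$$\langle R,f\rangle_n\ge\langle R,f-\hat f\rangle_n>\eta/2.$$

Then (3) holds with the residuals as labels, and blind search finds a unit whose correlation with $R$ is at least $\delta$ in magnitude. Adding this unit with coefficient $\pm\delta$ lowers the squared error by at least $\delta^2$. Next multiply $\hat f$ by the number in $[0,1]$ that minimizes the error. This restores $\langle R,\hat f\rangle_n\ge0$ and does not increase the weight.

Stop when $O(\log(2/\delta))$ repetitions of the search all fail. There are at most $\delta^{-2}$ steps, so the weight is at most $1/\delta$, and (5) holds with probability at least $2/3$.

Conversely, take labels $\pm1$ satisfying (3) with $\tau=1-(1-\eta)/4$. A single unit then has squared error at most $(1-\eta)/2$. Hence (5) forces $\langle y,\hat f\rangle_n\ge(1-\eta)/4$. If $\hat f$ has weight at most $C^*n^{-\epsilon}$, one of its units has $|L(w_j)|\ge(1-\eta)n^\epsilon/(4C^*)$. This contradicts Theorem 1(b) with $\epsilon/2$. ■

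## III. HOW LARGE MUST THE FACTOR BE?

An instance of *label cover* consists of a bipartite graph on vertex sets $U$ and $V$, positive edge weights summing to one, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* of the instance is the largest weight of edges that one labeling satisfies. Its size $N$ bounds the numbers of vertices, edges and labels, and we discard isolated vertices.

Dinur and Steurer [16, Corollary 1.4] prove that, for every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$. We use $c=2$.

*Proposition 3:* Fix an admissible $\psi$ and $\alpha,\epsilon,\eta>0$. There is a randomized polynomial-time map from label cover instances of large size $N$ to rational data with $\|x_i\|\le1$, $y_i=\pm1$, $n\ge N$ and $d\le n^\epsilon$, such that the following holds with probability at least $0.9$.

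(i) If the value is 1, then $L(w^*)\ge\tau_\psi-\eta$ for some $w^*$ with $\|w^*\|\le r=n^\alpha$.

(ii) If the value is at most $(\log N)^{-2}$, then $|L(w)|\le n^\epsilon/C^*$ for all $w\in\mathbb R^d$.

*Remark 2:* The gap persists for the Lagrangian $L(w)-\lambda\|w\|^2$ of [1] whenever $0\le\lambda\le\eta/r^2$, with $\tau_\psi-2\eta$ in (i).

*Remark 3:* Take $\psi=\tanh$, $\eta=0.01$, a standard normal $p_0$ and $\gamma=500(r^2+d)$. By [1, eq. (12)], the mean of $L$ under $p_\gamma$ is at least $\gamma^{-1}\log\int e^{\gamma L}p_0$. In case (i), Jensen's inequality with respect to Normal$(w^*,\eta^2I)$ bounds this below by

$$L(w^*)-\eta-\frac{r^2/2+d\log(1/\eta)}{\gamma}\ge0.97.$$

Thus $p_\gamma\{L\ge1/2\}\ge0.94$. Unless NP $\subseteq$ BPP, no polynomial-time sampler comes within total variation $1/2$ of $p_\gamma$ on all such data, whatever modifier or enlarged state space it uses.

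The construction starts from a linear encoding of label cover in the manner of Arora et al. [17]. Passing from linear equations to labeled examples through random combinations follows [6], [7], [13]. To reach the exact exponent, we use clusters that take a high-order difference of $\psi$, and we keep track of the small variance of their contributions.

Put $\eta'=\eta/5$, where we may assume $\eta<1$. The vector $w$ has a coordinate $w_0$ and a coordinate $w_{v,a}$ for every vertex $v\in U\cup V$ and label $a$. Thus $d\le N^2+1$. The *required* linear forms are

$$\sum_b w_{v,b}-w_0\quad(v\in V),\qquad \sum_{a:\,\pi_e(a)=b}w_{u,a}-w_{v,b}\quad(e=(u,v),\ b\in\Sigma). \tag{6}$$

Let $\mu(u)$ be the weight of the edges at $u\in U$. Form a random set $S$ that contains all required forms, and that contains each form $w_{u,a}$, $u\in U$, independently with probability $\eta'\mu(u)$. Put $\theta=1/(4N^2)$.

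*Lemma 4:* Let $|\cdot|_*$ be either the absolute value or the distance to $2\pi\mathbb Z$. Suppose the value is at most $(\log N)^{-2}$. For each $w$, with probability at least $1-e^{-\eta'\log^2N}$, the set $S$ contains a form $\ell$ with $|\ell(w)|_*\ge\theta|w_0|_*$.

*Proof:* Put $c=|w_0|_*$. We may suppose that $c>0$ and that every required form has $|\ell(w)|_*<\theta c$. By the triangle inequality, each $v\in V$ has a label $b(v)$ with $|w_{v,b(v)}|_*\ge c/(2N)$. For each edge $e=(u,v)$ it follows that

$$\Big|\sum_{a:\,\pi_e(a)=b(v)}w_{u,a}\Big|_*\ge\frac{c}{4N}.$$

Therefore $\Sigma_u=\{a:|w_{u,a}|_*\ge\theta c\}$ contains a label that $\pi_e$ sends to $b(v)$.

Label each $v$ by $b(v)$ and each $u$ by a uniform element of $\Sigma_u$. The expected weight of satisfied edges is at least

$$\sum_u\frac{\mu(u)}{|\Sigma_u|}\ge\Big(\sum_u\mu(u)|\Sigma_u|\Big)^{-1}.$$

Hence $\sum_u\mu(u)|\Sigma_u|\ge\log^2N$. The probability that $S$ misses every $w_{u,a}$ with $a\in\Sigma_u$ is then at most $e^{-\eta'\log^2N}$. ■

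*Proof of Proposition 3:* The statement for $\alpha=1$ implies it for $\alpha>1$. By slightly decreasing $\alpha$ and $\epsilon$, we may thus assume that $\alpha\le1$ and that $\alpha$ is rational. Constants in $O(\cdot)$ depend only on $\psi,\alpha,\epsilon,\eta$, and $N$ is large in terms of these.

*The cluster.* For a polynomial, let $\|\cdot\|_1$ denote the sum of the magnitudes of its coefficients. Set $k=\lceil2/\alpha\rceil$ and $T=\lceil2^k/\eta'\rceil$, and let

$$A(X)=\frac{1+X+\cdots+X^{T-1}}{T},\qquad P_0(X)=(X-1)(1-A(X))^{k-1}.$$

Since $A(1)=1$, the polynomial $P_0$ is divisible by $(X-1)^k$. Since $\|A\|_1=1$ and $\|(X-1)A\|_1=2/T$, expanding the power gives $\|P_0-(X-1)\|_1\le2^k/T\le\eta'$. So $P=P_0/\|P_0\|_1=\sum_jp_jX^j$ has rational coefficients and satisfies

$$\|P\|_1=1,\qquad \|P-\tfrac12(X-1)\|_1\le\eta',\qquad (X-1)^k\text{ divides }P. \tag{7}$$

Let $n_0$ be a common denominator of the $p_j$.

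Choose a real $t^*$ and a rational $j_0$ with

$$\tfrac12\big[\psi((j_0+1)t^*)-\psi(j_0t^*)\big]\ge\tau_\psi-\eta'.$$

Continuity of $\psi$ makes this possible. For the sinusoid take $t^*=\pi$ and $j_0=-1/2$. Define

$$\Phi(z,t)=\sum_jp_j\,\psi\big(z+(j+j_0)t\big). \tag{8}$$

By (7), $|\Phi|\le1$ and $\Phi(0,t^*)\ge\tau_\psi-2\eta'$.

*The data.* Fix an integer $K\ge\max\{20/\alpha,7/\epsilon\}$ and set

$$m=N^K,\qquad n=n_0m,\qquad Q=\lfloor r/N^5\rfloor,\qquad D=QN^4.$$

Since $r=n^\alpha\ge N^{20}$, we have

$$\theta Q\ge \frac{r}{8N^7}\ge\sqrt r,\qquad (\theta Q)^{-k}\le\frac1n. \tag{9}$$

Let $q=1$ for the sinusoid and $q=n$ otherwise. Let $G$ be a sum of $k$ independent variables, each uniform on $\{0,1/q,\ldots,Q-1/q\}$. Define a random vector $\xi$ by

$$\xi\cdot w=\sum_{\ell\in S}G_\ell\,\ell(w),$$

where the $G_\ell$ are independent copies of $G$, independent of $S$.

Draw independent copies $\xi_1,\ldots,\xi_m$, each with its own set $S$. Let $e_0$ be the unit vector of the coordinate $w_0$. For each $i$ and $j$, include $n_0|p_j|$ copies of the example

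$$x=\frac{\xi_i+(j+j_0)e_0}{D},\qquad y=\operatorname{sign}p_j.$$

This gives $n$ examples. There are at most $3N^2$ forms, each with at most $N+1$ nonzero coefficients, all $\pm1$. So $\|\xi\|_1\le6kQN^3$ and $\|x\|\le\|x\|_1\le1$. The objective function is given by

$$L(Dw)=\frac1m\sum_{i=1}^m\Phi_w(\xi_i),\qquad \Phi_w(\xi)=\Phi(\xi\cdot w,w_0). \tag{10}$$

*Value one.* Take a labeling that satisfies every edge. Let $w_0=t^*$, let $w_{v,a}=t^*$ when $a$ is the label of the vertex $v$, and let the other coordinates vanish. All required forms vanish at $w$, so $\xi\cdot w=0$ except with probability at most $\sum_u\eta'\mu(u)=\eta'$. Hence $\mathbb E\Phi_w\ge\tau_\psi-4\eta'$. Hoeffding's inequality gives $L(Dw)\ge\tau_\psi-\eta$ with probability at least $0.9$. Finally $\|Dw\|\le D|t^*|\sqrt{N+1}\le QN^5\le r$. This proves (i).

*Small value, one point.* We claim that, uniformly in $w$,

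$$|\mathbb E\Phi_w|=O(1/n), \tag{11}$$

and, when $\psi$ has bounded variation, also

$$\mathbb E\Phi_w^2=O(N^7/r). \tag{12}$$

Let $|\cdot|_*$ be the distance to $2\pi\mathbb Z$ for the sinusoid and the absolute value otherwise. Write $t=w_0$. If $|t|_*=0$, then $\Phi_w=0$ because $P(1)=0$. Otherwise apply Lemma 4, whose exceptional event has probability at most $1/n$. Outside that event, condition on $S$, select $\ell\in S$ such that $\sigma=\ell(w)$ satisfies $|\sigma|_*\ge\theta|t|_*$, and condition on all multipliers other than $G_\ell$. Then $\xi\cdot w=z+\sigma G$ for a constant $z$.

For the sinusoid, $\Phi(z,t)$ is the imaginary part of $e^{\mathrm i(z+j_0t)}P(e^{\mathrm it})$. By (7) and summation of a geometric series,

$$|P(e^{\mathrm it})|=O(|t|_*^k),\qquad |\mathbb Ee^{\mathrm i\sigma G}|\le\Big(\frac{\pi}{Q|\sigma|_*}\Big)^k.$$

The product is $O((\theta Q)^{-k})$, and (9) gives (11).

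Now let $\psi$ have total variation $V_\psi<\infty$. Replace $G$ by a sum $\tilde G$ of $k$ independent variables uniform on the interval $[0,Q]$. The distribution functions of $G$ and $\tilde G$ differ by at most $k/(qQ)\le k/n$. Both $\Phi(\cdot,t)$ and $|\Phi(\cdot,t)|$ have variation at most $V_\psi$, so the replacement changes their expectations by $O(1/n)$.

Define $\Delta g(z)=g(z+t)-g(z)$ and $\mathcal Mg(z)=\int_0^1g(z+\sigma Qu)\,du$. These operators commute with each other and with translations. Comparing averages over two shifted intervals gives

$$\|\Delta\mathcal Mg\|_\infty\le\frac{2|t|}{|\sigma|Q}\|g\|_\infty\le\frac2{\theta Q}\|g\|_\infty.$$

By (7), $\mathbb E\Phi(z+\sigma\tilde G,t)$ is a linear combination, with fixed coefficients, of values of $(\Delta\mathcal M)^k\psi$. It is therefore $O((\theta Q)^{-k})$, which gives (11).

Also $\int|\Delta\psi|\le|t|V_\psi$, so $\int|\Phi(z,t)|\,dz=O(|t|)$. The density of $\sigma\tilde G$ is at most $1/(|\sigma|Q)$. Thus $\mathbb E|\Phi(z+\sigma\tilde G,t)|=O(1/(\theta Q))$. Since $\Phi^2\le|\Phi|$ and $r\le n$, (12) follows from (9).

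*Small value, all points.* The set $\Xi$ of possible values of $\xi$ has $\log|\Xi|=O(N^2\log n)$. We claim there is a nonrandom set $\mathcal W$, with $\log|\mathcal W|\le N^5$, such that every $\Phi_w$ is within $2/n$ on $\Xi$ of some $\Phi_{w'}$ with $w'\in\mathcal W$.

For the sinusoid, $\Phi_w(\xi)$ has period $4\pi$ in each coordinate of $w$ and is $D$-Lipschitz in the maximum norm. A grid of mesh $1/(nD)$ therefore suffices.

In the other case, approximate $\psi$ uniformly within $1/n$ by a step function with $O(n)$ steps. The resulting approximation to $\Phi_w$ on $\Xi$ is determined by the signs of $H=O(n|\Xi|)$ affine functions of $w$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $(2H+1)^d$ faces. Taking one point from each face gives $\log|\mathcal W|=O(N^4\log n)$, which is at most $N^5$.

By (10), (11), Bernstein's inequality and a union bound over $\mathcal W$, with probability at least $0.9$,

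$$\sup_w|L(w)|=O\left(\sqrt{\frac{N^5\sup_w\mathbb E\Phi_w^2}{n}}+\frac{N^5}{n}\right).$$

Use (12) in the case of bounded variation and $\Phi_w^2\le1$ for the sinusoid. In both cases the right side is $O(N^6/C^*)$. Since $n^\epsilon\ge N^7$, this proves (ii), and also $d\le n^\epsilon$. ■

## IV. DRAWS FROM A NORMAL DENSITY

We turn to upper bounds for general superpositions (1) with $\|x_i\|\le1$. Let $s\ge2$ be even, and suppose the $f_i$ have $s$ bounded continuous derivatives, with

$$\frac1n\sum_i\|f_i\|_\infty\le1,\qquad \frac1n\sum_i\|f_i^{(s)}\|_\infty\le B. \tag{13}$$

Put

$$h=(\tau/B)^{1/s},\qquad \kappa=r/h. \tag{14}$$

Here $h$ is the scale of smoothing that a value $\tau$ survives, and $\kappa$ is the radius in units of that scale. We assume $\kappa\ge s$, which can be arranged by increasing $r$. In Theorem 1, $\kappa$ is a constant multiple of $r$.

Our tool is an inequality of Vybíral [18, Corollary 2]. If $M$ is the Gram matrix of $n$ real unit vectors $v_i$, then for all complex $c_i$,

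$$\Big|\sum_ic_i\Big|^2\le n\sum_{i,l}c_i\bar c_l\,M_{il}^2. \tag{15}$$

Indeed, $\sum c_iv_iv_i^T$ has rank at most $n$, and (15) compares its trace with its Frobenius norm. The consequence for sums of sinusoids is already in [18], and related bounds appear in [19] and [20, Section 3.2]. For other ridge functions we apply (15) to each even Hermite degree.

*Lemma 5:* If $F$ is a sum of $n$ bounded measurable ridge functions on $\mathbb R^d$ and $0<\rho\le1$, then

$$\big(\mathbb EF(\rho Z)\big)^2\le\frac n\rho\,\mathbb EF(Z)^2. \tag{16}$$

*Proof:* Write $F(z)=\sum_ig_i(a_i\cdot z)$ with unit vectors $a_i$. Expand $g_i=\sum_kc_{ik}H_k$ in the Hermite polynomials that are orthonormal for the standard normal. Then

$$\mathbb EF(Z)^2=\sum_kE_k,\qquad E_k=\sum_{i,l}c_{ik}c_{lk}(a_i\cdot a_l)^k\ge0.$$

For even $k$, (15) with $v_i=a_i^{\otimes k/2}$ gives $(\sum_ic_{ik})^2\le nE_k$.

Let $\sum_kb_kH_k$ be the ratio of the Normal$(0,\rho^2)$ density to the Normal$(0,1)$ density. It is an even function, and a Gaussian integral gives

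$$\sum_kb_k^2=\frac1{\rho\sqrt{2-\rho^2}}\le\frac1\rho.$$

Now $\mathbb EF(\rho Z)=\sum_{k\text{ even}}b_k\sum_ic_{ik}$, and the Cauchy–Schwarz inequality gives (16). ■

*Proposition 6:* Assume (3), (13) and $\kappa\ge s$. Then

$$\mathbb EL(rZ)^2\ge\frac{\tau^2}{2^{s+2}n\kappa}. \tag{17}$$

The best of $O(2^sn\kappa/\tau^2)$ independent draws from Normal$(0,r^2I)$ attains the factor $\sqrt{2^{s+3}n\kappa}$. If $f_i=y_i\sin$ with $\frac1n\sum|y_i|\le1$, the best of $O(n/\tau^2)$ such draws attains the factor $4\sqrt n$.

*Proof:* Let $A$ be the linear map that multiplies by $1/\sqrt2$ on a line through $0$ and $w^*$ and is the identity on the orthogonal complement. The ratio of the Normal$(\mu,1/2)$ density to the Normal$(0,1)$ density is at most $\sqrt2e^{\mu^2}$. This is less than 4 for $\mu=\|w^*\|/r\le1$. So $F(z)=L(w^*+rAz)$, which is a sum of $n$ ridge functions, satisfies

$$\mathbb EF(Z)^2\le4\,\mathbb EL(rZ)^2. \tag{18}$$

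Put $p=s/2$ and $u(v)=\mathbb EL(w^*+\sqrt v\,AZ)$ for $v\ge0$. The one-dimensional heat equation, applied to each term, gives $|u^{(p)}|\le2^{-p}B$. Hence

$$\Big|\sum_{j=0}^p(-1)^j\binom pj u(jh^2)\Big|\le2^{-p}Bh^{s}=2^{-p}\tau.$$

Since $|u(0)|\ge\tau$, some $j\in\{1,\ldots,p\}$ has $|u(jh^2)|\ge2^{-p}\tau$. But $u(jh^2)=\mathbb EF(\rho Z)$ for $\rho=\sqrt j/\kappa$, which lies in $[1/\kappa,1]$. Lemma 5 and (18) now give (17).

For sinusoids write $F(z)=\sum_{l=1}^{2n}c_le^{\mathrm i\omega_l\cdot z}$. Apply (15) to the positive semidefinite matrix with entries $e^{-\|\omega_i-\omega_l\|^2/4}$. This yields $F(0)^2\le2n\,\mathbb EF(Z)^2$, and so $\mathbb EL(rZ)^2\ge\tau^2/(8n)$.

Finally, since $L^2\le1$, a bound $\mathbb EL(rZ)^2\ge\delta$ implies that $L(rZ)^2\ge\delta/2$ with probability at least $\delta/2$. Thus $O(1/\delta)$ draws suffice. ■

## V. DRAWS FROM A MIXTURE OF NORMALS

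When $\kappa$ is much larger than $n$, the second moment no longer gives the best factor, because the large values of $L$ may occupy thin slabs. We show that blind search still finds them. The argument restricts $L$ to a random plane through $w^*$, and recovers $L(w^*)$ from distant values by a kernel of total mass about $n$. The kernel is built from the polar frequency tiling used for ridgelets [21].

Let $\nu(u)=\pi^{-1}(1+\|u\|^2)^{-2}$, a probability density on $\mathbb R^2$.

*Lemma 7:* There are a constant $c$ and a Schwartz function $k_0$ on $\mathbb R^2$, with integral one and all other moments zero, having the following property. For any $a_1,\ldots,a_n\in\mathbb R^2$ and any integer $J\ge1$, there is a complex-valued kernel $K$ such that

$$\int K(u)F(u)\,du=\int k_0(u)F(2^{-J}u)\,du \tag{19}$$

for all $F(u)=\sum_ig_i(a_i\cdot u)$ with bounded measurable $g_i$, and such that, for all $b>0$,

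$$\int|K|\le cnJ,\qquad \int_{\|u\|\le b}|K|\le cnJb,\qquad |K|\le cn2^J\nu. \tag{20}$$

*Proof:* Let $\phi$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $k_0$ have Fourier transform $\phi(\|\omega\|)$. Its moments are as stated because this transform equals 1 near the origin. Let $\chi$ be smooth and supported in $[-1,1]$, with integer translates that sum to one.

For $j\ge1$ take $N_j=8\cdot2^j$ equally spaced unit vectors $e$. Let $\vartheta_e(\omega)\in(-\pi,\pi]$ be the angle from $e$ to $\omega$, and let $k_{j,e}$ have Fourier transform

$$m_{j,e}(\omega)=\big[\phi(2^{-j}\|\omega\|)-\phi(2^{1-j}\|\omega\|)\big]\,\chi\Big(\frac{N_j\vartheta_e(\omega)}{2\pi}\Big).$$

Summing over $e$ and telescoping in $j$ gives

$$k_0(u)+\sum_{j=1}^J\sum_ek_{j,e}(u)=4^Jk_0(2^Ju). \tag{21}$$

Use coordinates $\omega=2^j\omega_1e+\omega_2e^\perp$, and put $\lambda=2^{-j}$ and $R=(\omega_1^2+\lambda^2\omega_2^2)^{1/2}$. In these coordinates $m_{j,e}$ is supported in $[1/4,2]\times[-2,2]$, where it equals

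$$[\phi(R)-\phi(2R)]\;\chi\Big(\frac4\pi\cdot\frac{\arctan(\lambda\omega_2/\omega_1)}{\lambda}\Big).$$

This expression extends smoothly to $\lambda=0$, so its derivatives up to order four are bounded uniformly in $j$. Fourier inversion and integration by parts give

$$|k_{j,e}(u)|\le c'\,2^j\big(1+4^j(u\cdot e)^2+(u\cdot e^\perp)^2\big)^{-2} \tag{22}$$

for an absolute constant $c'$. The function $k_0$ obeys the same bound with $j=0$. Integrating first in the direction $e$ shows that each of these kernels has absolute integral $O(1)$ over the plane and $O(b)$ over the strip $|u\cdot e^\perp|\le b$. Each is also $O(2^j\nu)$ pointwise.

Suppose $m_{j,e}$ vanishes on $\mathbb Ra_i$. Then the image of the measure $k_{j,e}(u)\,du$ under $u\mapsto a_i\cdot u$ has zero Fourier transform, so $k_{j,e}$ integrates to zero against $g_i(a_i\cdot u)$. Let $K$ be the left side of (21) with those terms removed whose transform vanishes on all the sets $\mathbb Ra_i$. Then (19) holds.

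For each $j$, at most four of the $m_{j,e}$ fail to vanish on a given line through the origin. So at most $4n$ terms remain at each level $j$, and adding their bounds gives (20). ■

*Proposition 8:* Assume (3), (13) and $\kappa\ge s$. Let $\Gamma=c_0n\kappa/\tau$, where $c_0$ is a sufficiently large constant depending only on $s$. Let $W=r\Gamma^2\|Y\|Z$, where $Y$ has density $\nu$ and is independent of $Z$. The best of $O(\Gamma^{10})$ independent copies of $W$ attains the factor $O(n\log\Gamma)$.

*Remark 4:* For fixed $s$, Propositions 6 and 8 together give the factor $\sqrt{n\min\{n,\kappa\}}$, up to a logarithm, for the whole class (13). The dependence on $\tau$ and $s$ through $\kappa$ is also sharp. Let $r=n^\alpha$ with $\alpha\ge0$, and let $h_0=n^{-\beta/s}$ with $\beta>0$. Apply Proposition 3 to $\tanh$ with radius $r/h_0$ and $\eta=1/2$, and set

$$f_i(z)=c_s\,y_i\,h_0^s\tanh(z/h_0).$$

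For a small constant $c_s$ this satisfies (13) with $B=1$. It only rescales the argument and the value of $L$, so case (i) gives (3) with $\tau=c_sn^{-\beta}/2$, and $\kappa$ is of order $r/h_0$. Hence the factor $n^{-\epsilon}\sqrt{n\min\{n,\kappa\}}$ is not attainable in polynomial time unless NP $\subseteq$ BPP.

*Proof:* Let $Z_1,Z_2$ be independent standard normal vectors in $\mathbb R^d$, and set

$$F(u)=L\big(w^*+r\Gamma^2(u_1Z_1+u_2Z_2)\big),\qquad u\in\mathbb R^2.$$

This is a sum of $n$ ridge functions with directions $a_i=r\Gamma^2(x_i\cdot Z_1,\,x_i\cdot Z_2)$. It satisfies $|F|\le1$ and $|F(0)|\ge\tau$.

Take $J=\lceil4\log_2\Gamma\rceil$, and let $I$ be the right side of (19). Taylor's theorem, the vanishing moments of $k_0$ and (13) give, for a constant $c_s'$,

$$\mathbb E|I-F(0)|\le c_s'B(r\Gamma^22^{-J})^s\le c_s'\,\tau(\kappa/\Gamma^2)^s\le\tau/4$$

when $c_0$ is large. Hence $\mathbb E|I|\ge3\tau/4$.

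Put $\delta=\tau/(4cnJ)$. Split the left side of (19) according to whether $\|u\|\le\Gamma^{-2}$ and whether $|F(u)|\le\delta$. By (20),

$$|I|\le cnJ\Gamma^{-2}+cnJ\delta+cn2^J\int_{\|u\|>\Gamma^{-2}}\nu(u)\,1\{|F(u)|>\delta\}\,du.$$

The second term equals $\tau/4$. Since $n\le\tau\Gamma$, the first is at most $\tau/4$ when $c_0$ is large. Taking expectations and using $2^J\le2\Gamma^4$, we obtain

$$\int_{\|u\|>\Gamma^{-2}}\nu(u)\,\mathbb P\{|F(u)|>\delta\}\,du\ge\frac1{8c\,\Gamma^5}. \tag{23}$$

For $u$ in this range, $F(u)$ has the distribution of $L(w^*+\sigma Z)$ with $\sigma=r\Gamma^2\|u\|\ge r$. The likelihood ratio of Normal$(w^*,\sigma^2I)$ to Normal$(0,\sigma^2I)$ has second moment $e^{\|w^*\|^2/\sigma^2}\le e$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{|F(u)|>\delta\}^2\le e\,\mathbb P\{|L(\sigma Z)|>\delta\}.$$

Integrating against $\nu$, and using (23) with Jensen's inequality, gives

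$$\mathbb P\{|L(W)|>\delta\}\ge\frac{1}{64e\,c^2\,\Gamma^{10}}.$$

Since $\tau/\delta=4cnJ=O(n\log\Gamma)$, the proposition follows. ■

In conclusion, unless NP $\subseteq$ BPP, the constant factor sought in [1] must in the worst case be replaced by (4), and draws made at zero gain already attain that exponent. Three questions are outside these results. First, the normal draws have norm about $r\sqrt d$ and the mixture draws are polynomially longer. If the output is confined to the ball of radius $r$, our lower bound still holds, but we have no matching upper bound. Second, we have not determined the threshold for a fixed activation when $r$ grows more slowly than every power of $n$. Third, our hard inputs are tightly clustered, so the lower bound leaves open what adaptive annealing can achieve on well-spread designs.
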